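# Safety Control with Inexactly Timed Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preview automaton announces the next mode of a switched system and the exact time of the switch. This paper asks what the announcement is worth when that time is known only up to an interval. We consider linear systems whose mode enters additively, with convex constraints. The automata are strongly connected, and their least preview times lie between one step and the holding time. The *price* of an automaton is the least relative enlargement of the constraints with which a controller without preview wins from the same states, for every such system of any dimension.

We show that the price is finite exactly when the inexactly timed transitions connect all modes. For two modes with holding time $H$ and a common interval of $m\ge2$ possible preview times, the price is exactly $H/m$, however early the announcement arrives. For $s$ modes with two-way transitions and the same timing parameters, the largest price is within $(s-1)/m$ of $(s-1)(1+H/m)-1$.

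## I. Introduction

A sensor that looks ahead reports what is coming and when it will arrive. Preview control [2] uses both reports, but the second is often less reliable. A vehicle may recognize an approaching ramp and still misjudge its distance.

Liu and Ozay [1] introduced the preview automaton to bring such reports into safety control. Each transition carries an interval of possible preview times, and their Theorem 1 shows that only its left endpoint matters. The proof uses the fact that the announcement reveals the actual preview time. We ask what is left of the preview when that number is withheld.

For linear systems with additive modes, one step of uncertainty changes the answer qualitatively. An exactly timed preview can achieve things that no enlargement of the constraints makes possible without it. If every transition has two possible preview times, a fixed enlargement always suffices. This enlargement does not depend on the system, its dimension, or the shape of its convex constraints.

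The closest work is [3], [4], which studies how invariant sets grow with an exact preview of a disturbance. In particular, [4] proves exponential convergence in the preview horizon for linear systems, with system-dependent constants. Reference governors for inaccurate previewed values are designed in [5], and lookahead in finite games is studied in [6]. To our knowledge, no system-independent bound on the value of an inexactly timed preview has been given.

Several ingredients have precedents. Comparing information sources over all decision problems goes back to Blackwell [7]; see [8] for a variant without nonnegativity. Graphs that certify stability of switched systems are compared through simulations in [9], and through sums of Lyapunov functions in [10]. Convex combinations of control actions underlie vertex control [11], and negative weight measures the cost of a simulation in [12]. The contributions here are the causal signed simulations of a preview automaton and the lower bounds that match them.

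Section II states the problem, and Section III gives the results. Section IV applies them to the automata of [1], and Section V concludes.

*Notation:* $e_j$ is the $j$-th unit vector, and $\mathbf 1[\cdot]$ is an indicator. For a signed measure $\mu$ on a finite set, $\mu(\varphi)$ is the integral of $\varphi$ and $\|\mu\|$ is the $\ell_1$ norm.

## II. Problem Setup

We consider systems
$$x(t+1)\in Ax(t)+Bu(t)+D_{\sigma(t)}, \tag{1}$$
where the environment chooses the mode $\sigma(t)\in Q=\{1,\dots,s\}$, $s\ge2$. The disturbance sets $D_j$ are arbitrary nonempty sets. The safe sets $S=\{S_j\}_{j\in Q}$ and the input set $U$ are nonempty and convex. A run is *safe* if $x(t)\in S_{\sigma(t)}$ and $u(t)\in U$ for all $t\geq 0$. Both case studies of [1] have this form.

### A. Preview Automaton with Hidden Preview Times

**Definition 1** (after [1]). A *preview automaton* $G=\{Q,E,T,H\}$ has a set $E$ of transitions without self-loops, an integer interval $T(i,j)$ for each transition, and a finite holding time $H(i)$ for each mode. Let $q_0$ be the initial mode. A finite or infinite sequence $(t_k,\tau_k,q_k)_{k\ge1}$, with switching times $\theta_k=t_k+\tau_k$ and $\theta_0=0$, is *valid* if
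$$(q_{k-1},q_k)\in E,\quad \tau_k\in T(q_{k-1},q_k),\quad t_k\ge\theta_{k-1},\quad \theta_k-\theta_{k-1}\ge H(q_{k-1}).$$
The mode is $q_k$ from time $\theta_k$ until the next switch. Mode signals arising in this way are *admissible*. The mode signal together with the *announcements* $(t_k,q_k)$ is a *record*.

The holding condition follows the text and algorithms of [1]. Read literally, Definition 2 there requires one more step.

Throughout, $(Q,E)$ is strongly connected and $1\le\min T(i,j)\le H(i)$ for every transition. A transition is *exact* if its interval is a singleton, and *inexact* otherwise. We call $G$ *reversible* if $(i,j)\in E$ implies $(j,i)\in E$. We call it *uniform* if all holding times equal $H$ and all intervals equal $\{a,\dots,a+m-1\}$, with $m$ finite.

### B. Problem Statement

**Definition 2.** At time $t$, every controller knows the states and modes up to time $t$. We define three sets of states from which some controller keeps every run starting in mode $i$ safe:

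- $W_i^{\rm hid}(S,U)$, when the controller also receives $(t_k,q_k)$ at time $t_k$, but not $\tau_k$;
- $W_i^{0}(S,U)$, when it receives no announcements and the mode signal is admissible;
- $W_i^{\rm arb}(S,U)$, when it receives no announcements and the mode signal is arbitrary.

Clearly $W_i^{\rm arb}\subseteq W_i^0\subseteq W_i^{\rm hid}$. To measure the last gap, we enlarge the constraints in proportion to their width. For $\kappa\ge0$, put
$$S_j^\kappa=S_j+\kappa K,\qquad K=\operatorname{conv}\bigcup_{l\in Q}(S_l-S_l),\qquad U^\kappa=U+\kappa(U-U).$$
A common safe set that is symmetric about the origin is simply scaled by $1+2\kappa$.

**Problem 1.** Find the *price* $\kappa(G)$, the infimum of all $\kappa\geq0$ such that
$$W_i^{\rm hid}(S,U)\subseteq W_i^0(S^\kappa,U^\kappa)\quad\text{for all } i\in Q \tag{2}$$
holds for every system (1) and all convex constraints.

**Example 1.** Let $G$ be uniform with modes $0$ and $1$. Suppose the input acts after $a$ steps, giving the error $\xi(t)=\sigma(t)-u(t-a)$. We require
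$$|y(t)|\le m-1,\qquad y(t)=\xi(t-1)+\dots+\xi(t-a).$$
Storing past inputs and errors puts this in the form (1). Start from the zero state in mode $0$.

Setting $u$ to the last announced mode is safe. The error then consists of unit pulses of length at most $m-1$, separated by at least $a$ zeros.

Without preview, compare a signal that never switches with one that switches once, at time $\theta$. They produce the same inputs before $\theta$, so their values of $y(\theta+a)$ differ by $a$. Hence (2) requires $2(m-1)(1+2\kappa)\ge a$. No $\kappa$ works if $m=1$. For $m\geq2$, this example leaves open how much more other systems may need. ∎

## III. Price Computation with Hidden Preview Times

A controller without preview can simulate copies of a controller with preview and feed them invented announcements. Every invented announcement must eventually be honored by a switch in that copy. Negative weights allow unwanted switches to cancel.

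**Definition 3.** A *signed family* for the initial mode $i$ is a finite list of *copies*. Copy $l$ has a constant real weight $c_l$ and a valid record, with mode signal $\sigma_l$, that starts in mode $i$ at some fixed time $\le0$. We require:

- **(F1)** The record before time $0$, called the *prehistory*, is fixed in advance. For $t\ge0$, the record up to time $t$ is determined by $\sigma(0),\dots,\sigma(t)$.
- **(F2)** Group the copies by starting time and prehistory. The group starting at time $0$ has total weight $1$, and every other group has total weight $0$.
- **(F3)** $\sum_l c_le_{\sigma_l(t)}=e_{\sigma(t)}$ for all $t\ge0$.

Its *negative weight* is $\sum_l\max(-c_l,0)$.

Fix points $\bar d_j\in D_j$ and a controller $\mathcal U$ that wins from $(i,x_0)$ with hidden preview times.

**Algorithm 1** (Control without preview)

1. Start each copy from $x_0$ at its starting time. Simulate its prehistory under $\mathcal U$, using disturbance $\bar d_j$ in mode $j$.
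2. At each time $t\geq0$, read $\sigma(t)$, extend the records, and compute the input $u_l(t)$ that $\mathcal U$ assigns to each copy.
3. Apply $u(t)=\sum_lc_lu_l(t)$, and then measure $d(t)=x(t+1)-Ax(t)-Bu(t)$.
4. Advance the copies in mode $\sigma(t)$ with disturbance $d(t)$. Advance those in a mode $j\ne\sigma(t)$ with $\bar d_j$.

**Lemma 1.** Suppose a signed family has negative weight at most $\kappa$. Then Algorithm 1 is safe for $(S^\kappa,U^\kappa)$ on all mode signals for which (F1)–(F3) hold. If $D_j=d_j+D$ and all safe sets are equal, such a controller exists even when (F3) is weakened to $\sum_lc_ld_{\sigma_l(t)}=d_{\sigma(t)}$.

The lemmas are proved in the appendix. We first decide when the price is finite.

**Theorem 1.** The price $\kappa(G)$ is finite if and only if the inexact transitions, with directions ignored, connect $Q$. In that case,
$$W_i^{\rm hid}(S,U)\subseteq W_i^{\rm arb}(S^\kappa,U^\kappa)\quad\text{for }\kappa=(s-1)(s\bar H+1),\quad \bar H=\max_jH(j).$$

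*Proof.* Suppose the inexact transitions do not connect $Q$. Then there is a nonempty proper subset $Q'$ such that all transitions entering or leaving it are exact. Let $\beta(t)=\mathbf 1[\sigma(t)\in Q']$. The record up to time $t$ determines $\beta(t+1)$. Consider
$$x_1(t+1)=u(t),\qquad x_2(t+1)=x_1(t)-\beta(t),$$
with $U=\mathbb R$ and $S_j=\{x_2=0\}$. Enlargement leaves these constraints unchanged, and $u(t)=\beta(t+1)$ wins from $(\beta(0),0)$. By strong connectivity, two admissible signals agree up to some time $t$ and differ in $\beta(t+1)$. Without preview they give the same $x_1(t+1)$, so one of them gives $x_2(t+2)\neq0$. The price is infinite.

Conversely, choose a spanning tree of inexact transitions. Fix one of its transitions $(j,j')$ and a simple directed cycle through it. Consider the periodic record that follows this cycle, stays $\bar H+1$ steps in $j'$ and $\bar H$ steps in each other mode, and always uses the least preview time. Its period $\Pi$ is at most $s\bar H+1$.

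Any occurrence of the switch $j\to j'$ can be postponed by one step without changing anything else. Indeed, its interval contains the next integer, the stay in $j'$ still lasts $\bar H$ steps, and the next announcement does not precede the postponed switch.

For each of the $\Pi$ time shifts of this record, take two copies with weights $1$ and $-1$ and a common prehistory. Such a prehistory can start in mode $i$ by strong connectivity. At every time $t$, exactly one pair is due to switch from $j$ to $j'$. By postponing neither copy, the negative copy, or the positive copy, we make this pair contribute $0$, $e_{j'}-e_j$, or $e_j-e_{j'}$ at time $t$. Every other pair contributes $0$.

Do this for each tree edge, and add a copy of weight $1$ that starts at time $0$ and never leaves $i$. The vector $e_{\sigma(t)}-e_i$ is a sum of the differences $\pm(e_{j'}-e_j)$ along a tree path. We can therefore meet (F3) for every mode signal. The negative weight is at most $(s-1)(s\bar H+1)$, and Lemma 1 applies. ∎

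Parallel affine subspaces are unchanged by enlargement. Thus, if the inexact transitions connect $Q$, the $S_j$ are parallel affine subspaces, and the input is unconstrained, then $W_i^{\rm hid}=W_i^{\rm arb}$. For exact regulation, such a preview automaton gives no advantage at all.

We now seek the best constant. Call a signal $r$ with values in $\{0,1\}$ *slow* if $r(t)=0$ for $t<H$ and its changes are at least $H$ steps apart.

**Lemma 2.** Let $G$ be uniform with $m\ge2$, and let $(j,j'),(j',j)\in E$. There are $H+m$ copies of weight $1/m$ and $H$ copies of weight $-1/m$, all entering mode $j$ at time $0$, with the following property. For every slow $r$, their records are valid, depend causally on $r$, and satisfy
$$\sum_lc_le_{\sigma_l(t)}=e_j+r(t)(e_{j'}-e_j)\qquad(t\ge0).$$

The copies are arranged on a ring. Ordinarily two of them switch at each step and cancel, while $m-1$ others wait inside their announced intervals. When $r$ changes, the waiting copies switch at once and one scheduled cancellation is postponed.

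This constant activity cannot be avoided. A copy can wait only $m-1$ steps, and it must hold for $H$ steps after switching. The next lemma turns this observation into a bound on all controllers, including nonlinear ones with memory.

**Lemma 3.** Let $G$ be uniform and reversible, with $m\ge2$ and maximum out-degree $\Delta$. Suppose (2) holds for all systems with singleton sets $D_j$, a common polytopic safe set and a polytopic input set. Then
$$1+2\kappa\ge\Delta\Big(1+\frac{H-1}{m}\Big).$$
If the underlying undirected graph is a tree, then also
$$\kappa\ge\frac{\Delta H}{m}\qquad\text{and}\qquad\kappa\ge\Delta\Big(1+\frac{H-1}{m}\Big)-1.$$

The main result follows.

**Theorem 2.** Let $G$ be uniform with two modes, $1\le a\le H$ and $m\ge2$. Then
$$\kappa(G)=\frac Hm,$$
and (2) holds at this value.

*Proof.* Apply Lemma 2 with $j=i$ and $r(t)=\mathbf 1[\sigma(t)\ne i]$. This gives a signed family of negative weight $H/m$, so Lemma 1 yields (2). Lemma 3 with $\Delta=1$ excludes every smaller value. ∎

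The price does not depend on $a$. For the worst system, announcements that come between $1$ and $m$ steps ahead are worth as much as announcements that come between $H$ and $H+m-1$ steps ahead.

**Theorem 3.** Let $G$ be uniform and reversible, with $s$ modes and $m\ge2$. Then
$$\kappa(G)\le(s-1)\Big(1+\frac Hm\Big)-1.$$
If $G$ is a star, then $\kappa(G)\ge(s-1)\big(1+\frac{H-1}{m}\big)-1$.

*Proof.* Take the copies of Lemma 2 and add one of weight $-1$ that stays in $j$. Give them all a common prehistory that enters $j$ at time $0$, using the empty prehistory if $j=i$. We call the result a *block*. Its positive and negative weights both equal $1+H/m$, and it contributes $r(t)(e_{j'}-e_j)$.

Root a spanning tree at $i$. For each edge from a parent $j$ to a child $j'$, drive a block with the indicator that $\sigma(t)$ lies in the subtree rooted at $j'$. This indicator is slow, since it changes only when $\sigma$ does. The blocks together contribute $e_{\sigma(t)}-e_i$.

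To supply $e_i$, delete the added copy of weight $-1$ from one block at the root. This gives a signed family with the stated negative weight, and Lemma 1 applies. The lower bound is Lemma 3 with $\Delta=s-1$. ∎

When the modes are translates of one disturbance set, their number can be replaced by a dimension.

**Theorem 4.** Let $G$ be uniform and reversible with $m\ge2$. Suppose the safe sets are equal and $D_j=d_j+D$, where the points $d_j$ have an affine hull of dimension $n_d\geq1$. Then (2) holds with
$$\kappa=4n_d\Big(1+\frac Hm\Big),$$
for any number of modes. No value below $n_d\big(1+\frac{H-1}{m}\big)-1$ works for all such automata and systems.

*Proof.* Among the vectors $d_{j'}-d_j$ with $(j,j')\in E$, choose a basis $g_1,\dots,g_{n_d}$ of their span that has maximal volume. By Cramer's rule, each of these vectors has coordinates in $[-1,1]$. This is the barycentric spanner argument of [13].

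Let a copy of weight $1$ follow $\sigma(t-H)$, where $\sigma=i$ at negative times. Since $a\le H$, it can announce each of its switches $a$ steps ahead. It remains to produce
$$d_{\sigma(t)}-d_{\sigma(t-H)}=\sum_k(d_{q_k}-d_{q_{k-1}})\,\mathbf 1[\theta_k\le t<\theta_k+H].$$

Split this sum by the parity of $k$ and expand it in the basis. This gives $2n_d$ causal scalar signals $\lambda$ with values in $[-1,1]$. Each vanishes before time $H$ and consists of constant pulses of length $H$ separated by at least $H$ zeros. Write
$$\lambda(t)=\int_0^1\big(\mathbf 1[\lambda(t)>\zeta]-\mathbf 1[\lambda(t)<-\zeta]\big)\,d\zeta.$$
Every indicator here is slow. The integral is a finite sum with fixed coefficients, because $\lambda$ takes values in a fixed finite set.

Realize each term by a scaled block on the transition that defines the corresponding basis vector. The absolute scale factors total at most $4n_d$. The second part of Lemma 1 gives the upper bound.

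For the lower bound, apply Lemma 3 to a star with $n_d$ leaves. The systems constructed in its proof have $D=\{0\}$ and affinely independent points $d_j$. ∎

**Example 2.** These upper bounds fail if $A$ may depend on the mode. Take a uniform automaton with two modes, $U=\mathbb R$, and state $(y,v,z)$ with $y^+=u$. In mode 1, let $v^+=v+y$ and $z^+=0$. In mode 2, let $v^+=0$ and $z^+=y-1$. Require $z=0$ and $|v|\le a+m$, and start from the origin in mode 1.

It is safe to apply $u=1$ when mode 2 is active or announced, and $u=0$ otherwise. Without preview, the signal that stays in mode 1 forces $y(t)=1$ for all $t\ge H$, since a switch is always possible. Then $v$ is unbounded, and no enlargement suffices. ∎

## IV. Case Studies

We evaluate the bounds for the automata of [1]. These are worst cases over all systems, and the particular vehicles may need less enlargement.

### A. Vehicle Cruise Control

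The automaton is a two-way path with three modes, $H=2$ and $T=\{1\}$. Its price is infinite by Theorem 1. If the switch may instead come one step late, so that $T=\{1,2\}$, Lemma 3 and Theorem 3 give $2\le\kappa(G)\le3$.

### B. Vehicle Lane Keeping Control

The automaton is a two-way path with five modes, obtained by dividing a scalar disturbance range into equal intervals. For $H=5$ and $T=\{5,\dots,9\}$, we obtain $2.6\le\kappa(G)\le7$. With these timing parameters, Theorem 4 gives (2) at $\kappa=8$ for the lane keeping model, however finely the range is divided.

The bounds also certify infeasibility. If a state is losing without preview under the enlarged constraints, then no sensor with that value of $m$ and any $a\le H$ makes it winning under the original ones.

## V. Conclusions and Future Work

For linear systems with additive modes and convex constraints, the unbounded value of a preview automaton comes from exact timing. We characterized the automata of finite price and found the price $H/m$ for uniform automata with two modes and $m\ge2$.

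For three or more modes, the exact price is not determined here. Theorem 3 leaves a gap of $(s-1)/m$ for stars, and the gap can be larger for other graphs. The systems that establish sharpness also have large dimension. Example 1 gives a lower bound of order $a/m$ with only $2a$ states when $a/m$ is large, but the price in a fixed dimension remains open.

## References

[1] Z. Liu and N. Ozay, "Safety control with preview automaton," arXiv:1907.04935, 2019.

[2] M. Tomizuka and D. Whitney, "Optimal discrete finite preview problems (why and how is future information important?)," *J. Dyn. Syst. Meas. Control*, vol. 97, 1975.

[3] Z. Liu and N. Ozay, "On the value of preview information for safety control," arXiv:2103.10625, 2021.

[4] Z. Liu and N. Ozay, "Quantifying the value of preview information for safety control," arXiv:2303.10660, 2023.

[5] "Preview reference governors: A constraint management technique for systems with preview information," arXiv:2102.12654, 2021.

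[6] M. Holtmann, Ł. Kaiser, and W. Thomas, "Degrees of lookahead in regular infinite games," *FoSSaCS*, 2010.

[7] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[8] "Prior-free Blackwell," arXiv:2510.08709, 2025.

[9] M. Philippe and R. M. Jungers, "A complete characterization of the ordering of path-complete methods," *HSCC*, 2019.

[10] V. Debauche, M. Della Rossa, and R. M. Jungers, "Comparison of path-complete Lyapunov functions via template-dependent lifts," arXiv:2110.13474, 2021.

[11] P.-O. Gutman and M. Cwikel, "Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[12] H. Pashayan, J. J. Wallman, and S. D. Bartlett, "Estimating outcome probabilities of quantum circuits using quasiprobabilities," *Phys. Rev. Lett.*, vol. 115, 2015.

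[13] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," *STOC*, 2004.

## Appendix

### Proof of Lemma 1

Each copy receives a valid record and disturbances allowed in its own mode. It is therefore a safe run under $\mathcal U$.

Copies in the same group have the same state at time $0$, so (F2) gives $\sum_lc_lx_l(0)=x_0$. By (F3), the copies in mode $\sigma(t)$ have total weight $1$, and those in each other mode have total weight $0$. The weighted sum of their disturbances is thus $d(t)$. Induction gives $x(t)=\sum_lc_lx_l(t)$.

Let $N_j$ be the negative weight in mode $j$ at time $t$. By convexity, the copies in mode $j\ne\sigma(t)$ contribute a point of $N_j(S_j-S_j)$. Those in mode $j=\sigma(t)$ contribute a point of
$$(1+N_j)S_j-N_jS_j=S_j+N_j(S_j-S_j).$$
Since $\sum_jN_j\le\kappa$ and $K$ is convex and contains $0$, we get $x(t)\in S^\kappa_{\sigma(t)}$. Similarly, $u(t)\in U^\kappa$.

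For the second statement, give copy $l$ the disturbance $d_{\sigma_l(t)}+d(t)-d_{\sigma(t)}$. It belongs to $D_{\sigma_l(t)}$, and the weighted sum is again $d(t)$. The weights sum to $1$, so the same convexity argument applies to the common safe set. ∎

### Proof of Lemma 2

*The ring.* Extend $r$ by zero to negative times and put $N=2H+m$. Define integer sequences by $p(t)=t$ and $b(t)=t-H$ for $t<H$. From time $t-1$ to time $t$, the pair $(p,b)$ increases by

- $(1,1)$ if $r$ does not change;
- $(m,0)$ if $r$ goes up;
- $(0,m)$ if $r$ goes down.

Then $p-b=H+mr<N$. Index the copies by the residues modulo $N$. A copy is *high* at time $t$ if its residue occurs in $(b(t),p(t)]$, and *low* otherwise. Exactly $H+mr(t)$ copies are high.

For each integer $n$, copy $n \bmod N$ becomes high at $\rho_n=\min\{t:p(t)\ge n\}$. It becomes low at $\phi_n=\min\{t:b(t)\ge n\}$.

The substitution $(p,b,r)\mapsto(b+N,p,1-r)$ exchanges these two kinds of events. It preserves the increment rule, the identity for $p-b$, and the spacing of the changes. The next two steps use only these properties, so it suffices to treat one kind of event in each.

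*Holding times.* The signal $r$ changes at most once in $(t,t+H]$. If $r(t)=0$, then $b$ gains at most $H$ on this interval. If $r(t)=1$, it gains at most $H+m-1$. In both cases, $b(t+H)\le p(t)$.

Taking $t=\rho_n-1$ gives $\phi_n\ge\rho_n+H$. By symmetry, $\rho_{n+N}\ge\phi_n+H$.

*Announcements.* Put $\alpha(t)=p(t)+a+(m-1)(1-r(t))$. We claim that
$$p(t+a)\le\alpha(t)\le p(t+a+m-1),\qquad \alpha(t)\le b(t)+N. \tag{3}$$

For the first inequality, $r$ changes at most once in $(t,t+a]$, and that change can be upward only if $r(t)=0$.

For the second, $p$ gains at least $k-r(t)$ in the $k$ steps after $t$. Indeed, every downward change, except possibly an initial one when $r(t)=1$, follows an upward change that gains $m\ge2$. Take $k=a+m-1$ and use $m-1-r\ge(m-1)(1-r)$.

For the third, $\alpha=b+H+a+m-1+r$ and $a\le H$.

Announce the event $\rho_n$ at the first time $t_n$ with $\alpha(t_n)\ge n$. This rule is causal. By (3),
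$$p(t_n+a-1)\le\alpha(t_n-1)<n\le p(t_n+a+m-1),$$
so $a\le\rho_n-t_n\le a+m-1$. Also $b(t_n)\ge n-N$, so $t_n\ge\phi_{n-N}$. Thus the announcement does not precede the copy's previous event. The events $\phi_n$ are announced by the symmetric rule.

*Initialization.* Give weight $-1/m$ to the $H$ copies that are high at time $H-1$. Give weight $1/m$ to the others. Start every copy in mode $j$, discard all events before time $H$, and let a copy switch between $j$ and $j'$ at each of its remaining events. The discarded events do not depend on $r$.

If a remaining event has a negative announcement time, announce it at time $0$ instead. Its preview time then lies between $H\ge a$ and $a+m-1$. All records are therefore valid.

For $t\ge H-1$, a positive copy is in mode $j'$ exactly when it is high. A negative copy is in mode $j'$ exactly when it is low. The total weight in $j'$ is consequently
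$$\frac{\#\{\text{high copies}\}-H}{m}=r(t).$$
At earlier times both the weight in $j'$ and $r(t)$ vanish. Since all weights sum to $1$, the lemma follows. ∎

### Proof of Lemma 3

*Step 1: Configurations.* The *configuration* of a record at time $t$ consists of:

- its mode;
- the number of steps spent in that mode, including time $t$ and capped at $H$;
- the destination and age of the pending announcement, if there is one.

Let $\Gamma$ be the finite directed graph of configurations, with an edge between two that occur consecutively in some valid record. Since $a\geq1$, the counters give three properties of every path in $\Gamma$:

- **(P1)** A switch at time $t$ goes to the destination pending at time $t-1$.
- **(P2)** After a switch at time $t$, no switch is available at times $t+1,\dots,t+H-1$.
- **(P3)** An announcement stays pending until its switch occurs. That switch is available but not taken at no more than $m-1$ times.

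Here a switch is *available* at time $t$ if the configuration at time $t-1$ has a successor with a different mode.

*Step 2: A system that enforces a signed simulation.* Fix $L\geq1$ and an initial mode $i$. Let the input $u$ be a vector indexed by the paths of $\Gamma$ with $L+1$ vertices, and let $U$ be the probability simplex. Write $\operatorname{first}(u)$ and $\operatorname{last}(u)$ for its marginals on the first and last $L$ vertices. Write $\operatorname{mode}(u)$ for its marginal on the mode of the last vertex. Consider
$$x^+=\operatorname{last}(u),\qquad y^+=\operatorname{first}(u)-x,\qquad z^+=\operatorname{mode}(u)-e_\sigma. \tag{4}$$
The common safe set requires $x$ to be a probability vector and $y=z=0$.

Choose a valid record that switches into $i$ at some time $\ge L$, and take its $L$ configurations preceding that switch. Let $x(0)$ be the unit vector of this path, and let $y(0)=z(0)=0$. With hidden preview times this state is winning. The controller appends the observed configurations to the path and applies the unit vector of the last $L+1$ vertices.

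By (2), some controller without preview keeps $y=z=0$ using inputs in $U^\kappa$. These inputs satisfy $\|u\|\le1+2\kappa$. As (4) is deterministic, $u(t)$ depends only on the word $w=\sigma(0)\cdots\sigma(t)$. For $|w|\le L+1$, let $\mu_w$ be the marginal of $u(t)$ on its last $|w|$ vertices. Then:

- **(M1)** The marginal of $\mu_{wj}$ on its first $|w|$ vertices is $\mu_w$.
- **(M2)** The marginal of $\mu_w$ on the last mode is the unit vector of the last letter of $w$.
- **(M3)** $\|\mu_w\|\le1+2\kappa$.

Property (M1) follows from $\operatorname{first}(u(t))=x(t)=\operatorname{last}(u(t-1))$, and (M2) follows from $z=0$.

Each $\mu_w$ lies in a compact set independent of $L$. Letting $L\to\infty$ along a diagonal subsequence gives (M1)–(M3) for all admissible words starting in $i$.

*Step 3: Freezing the signs.* Fix $\varepsilon>0$. Choose $w_0$ such that $M=\|\mu_{w_0}\|$ is within $\varepsilon$ of $\sup_w\|\mu_w\|$. For a path with at least $|w_0|$ vertices, let $\chi\in\{1,-1\}$ be the sign of $\mu_{w_0}$ on its prefix, taking $\chi=1$ when that value is zero.

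For $w$ extending $w_0$, put $\nu_w=\chi\mu_w$. By (M1), these measures are consistent under marginalization and have total mass $M$. Their norms are at most $M+\varepsilon$, so their negative parts have mass at most $\varepsilon/2$. Hence
$$0\le\varphi\le C\quad\Longrightarrow\quad\nu_w(\varphi)\ge-C\varepsilon/2. \tag{5}$$

Choose a mode $c$ with $\Delta$ successors. Extend $w_0$ to a word of length $t_0$ that ends with $H$ steps in $c$. Let $w$ continue in $c$ throughout $I=\{t_0,\dots,t_0+R-1\}$, and write $\nu=\nu_w$. Below, $\eta$ denotes nonnegative error terms of order $\varepsilon+1/R$, with constants depending only on $G$ and $\kappa$.

*Step 4: Readiness for a switch.* For each successor $j$ of $c$, let $Q_j=\{j\}$. In the tree case, let $Q_j$ instead be the component of $Q\setminus\{c\}$ containing $j$. The sets $Q_j$ are disjoint. On a path, define
$$Z_j(t)=\chi\,\mathbf 1[\text{the mode at time }t\text{ lies in }Q_j].$$
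Along a given path, $Z_j$ has two possible values. Say that the path *waits for $j$* at time $t$ if a switch that would raise $Z_j$ is available but not taken.

Let $F_j$, $F'_j$ and $V_j$ be the fractions of times in $I$ at which $Z_j$ rises, $Z_j$ falls, and the path waits for $j$. By (M1) and (M2), $\nu(Z_j(t))=0$ for $t\geq t_0-1$ up to the end of $I$. Telescoping gives $\nu(F_j)=\nu(F_j')$. Call this common value $f_j$, and put $v_j=\nu(V_j)$.

For $t\in I$, let $\Lambda_j(t)$ be the largest value of $Z_j(t)$ possible after the path's configuration at time $t-1$. Let $w'$ agree with $w$ before time $t$ and end with a switch to $j$ at time $t$. This word is admissible, and $\nu_{w'}(Z_j(t))=1$.

Since $\Lambda_j(t)-Z_j(t)\in\{0,1\}$, (5) gives $\nu_{w'}(\Lambda_j(t))\ge1-\varepsilon/2$. The function $\Lambda_j(t)$ depends only on the path before time $t$, where $\nu$ and $\nu_{w'}$ have the same marginal. Therefore
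$$\nu\big(\Lambda_j(t)-Z_j(t)\big)\ge1-\varepsilon/2.$$

The integrand equals $1$ only if $Z_j$ falls or the path waits for $j$. Averaging over $I$ and using (5) gives $f_j+v_j\ge1-\eta$.

By (P1) and (P3), every path satisfies $V_j\le(m-1)(F_j+1/R)$. Thus $v_j\le(m-1)f_j+\eta$. Combining the two inequalities,
$$f_j\ge\frac1m-\eta,\qquad Hf_j+v_j\ge1+\frac{H-1}{m}-\eta. \tag{6}$$

*Step 5: Counting time.* To a switch at time $t$, assign the times $t,\dots,t+H-1$. By (P1) and (P2), these intervals are disjoint and contain no waiting time. Each switch raises at most one $Z_j$ and lowers at most one. A path also waits for at most one $j$ at a time. Hence
$$\sum_j(HF_j+V_j)\le1+H/R.$$
Integrating with (5), and using (6) and $M\le1+2\kappa$, gives the first bound up to an error $\eta$.

In the tree case, let $X$ be the fraction of times in $I$ at which either $\chi=1$ and the mode is $c$, or $\chi=-1$ and the mode is not $c$. The indicator of this condition is
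$$\frac{1-\chi}{2}+\chi\,\mathbf 1[\text{the mode is }c].$$
Since $\nu(1)=M$ and $\nu(\chi)=1$, (M2) gives
$$\nu(X)=\frac{M+1}{2}\le1+\kappa,\qquad \nu(1-X)=\frac{M-1}{2}\le\kappa.$$

The only transitions entering or leaving $Q_j$ are $(c,j)$ and $(j,c)$. Consequently, the condition defining $X$ holds at every waiting time and throughout the interval assigned to every fall. It fails throughout the interval assigned to every rise. On every path, therefore,
$$\sum_j(HF'_j+V_j)\le X+\frac HR,\qquad \sum_jHF_j\le1-X+\frac HR.$$
Integrating with (5) and applying (6) yields
$$1+\kappa\ge\Delta\Big(1+\frac{H-1}{m}\Big)-\eta,\qquad \kappa\ge\frac{\Delta H}{m}-\eta.$$
Letting $\varepsilon\to0$ and $R\to\infty$ proves all three bounds. ∎
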